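\documentclass[aps,amsmath,amssymb,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}\,}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\def\be{{\mathbf e}}
\def\bh{{\mathbf h}}
\def\bmm{{\mathbf m}}
\def\bu{{\mathbf u}}
\def\bx{{\mathbf x}}

\begin{document}

\title{The exact loss of deep factored attention on masked Gaussian sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transformers are often trained to fill in hidden tokens. When one token is hidden and the data have two-body interactions, a single layer of factored attention can be optimal. In practice a finite fraction of the tokens is hidden, and it is unclear how much each further layer then contributes. Here, we answer this question for long Gaussian sequences with a well-conditioned, rotationally invariant covariance, a class that includes the mean-field Potts model of Rende, Gerace, Laio and Goldt. We prove that the smallest square loss reachable with $k$ layers of factored attention is the $k$th iterate of an explicit scalar map. The result concerns networks with a smooth activation, boundedly many layers, bounded operator norms and width $o(L)$, where $L$ is the sequence length. It covers all such weights, even those chosen with full knowledge of the covariance. One head per layer and width five suffice to approach the optimum, while at width $5L$ two layers come arbitrarily close to the Bayes loss. In the mean-field Potts model, each layer of a narrow network divides the optimal excess loss by more than nine, and no finite depth removes it.
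\end{abstract}

\maketitle

\paragraph*{Introduction.}
Transformers~\cite{vaswani} are often pretrained by masked language modeling (MLM): some tokens of a sequence are hidden, and the network predicts them from the rest. Rende, Gerace, Laio and Goldt~\cite{rende} identified a setting in which one layer solves this task. In \emph{factored} attention~\cite{bhattacharya}, the attention weights depend on positions only, and they showed that such a layer computes the conditional law of one Potts spin given all the others. They then studied its learning curve in a Gaussian mean-field version of the model. In this picture, the role of depth is to represent interactions among more than two tokens~\cite{rende,rende2}.

The mapping requires that exactly one token be hidden. Language models hide about $15\%$ of the tokens~\cite{devlin}, and masked autoencoders for images about $75\%$~\cite{he}. The hidden tokens then interact with each other. Even for Gaussian data, the best predictor has to invert a submatrix of the couplings that changes with every mask, while the weights of factored attention stay fixed. How close can $k$ layers come to this predictor? And can more heads, more width or better weights replace a layer?

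A natural candidate is a network that unrolls a message-passing algorithm~\cite{mei}. In several estimation problems, such algorithms are known to be optimal among first-order methods with the same number of steps~\cite{cmw,mw,dlm}. Those theorems compare methods that use the random matrix only by multiplying with it, or with a fixed function of it. A trained network obeys no such rule, since each of its attention matrices has $L^2$ free entries that may depend on the couplings in any way. Depth separations that allow arbitrary weights, for feed-forward networks~\cite{telgarsky} or causal transformers~\cite{cpw}, rely on specially designed targets and do not identify the optimal loss.

Here, we determine the optimal loss at every fixed depth for Gaussian sequences. The minimum is taken over all weights of bounded operator norm, for smooth activations and widths up to a small multiple of $L$. Our main tool is a deterministic bound on the derivatives of a network, which uses no independence between weights and couplings.

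\paragraph*{A Gaussian model with many masked tokens.}
We draw sequences $\bmm\in\reals^L$ from $\mathcal N(0,\Sigma)$ and write $J=\Sigma^{-1}$. The mean-field Potts model of Ref.~\cite{rende} has
\begin{equation}\label{eq:goe}
J=\nu I+\Omega/\sqrt L,\qquad \nu>2,
\end{equation}
where $\Omega$ is drawn from the Gaussian orthogonal ensemble with off-diagonal variance one. We allow any random $\Sigma$ that shares three properties with this example. Its law is invariant under orthogonal conjugation. Its spectrum lies in a fixed compact subinterval of $(0,\infty)$ with high probability. Its empirical spectral law converges in probability to a law $\mu$ that is not a point mass. ``With high probability'' always refers to the draw of $\Sigma$ as $L\to\infty$.

Each site is masked independently with a fixed probability $p\in(0,1)$. Let $b_i=1$ if site $i$ is masked and $b_i=0$ otherwise, and put $P=\operatorname{diag}(b_i)$ and $\bar P=I-P$. A predictor $\bh\in\reals^L$ is a function of the mask and of the visible tokens $\bar P\bmm$. Its test loss is
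\begin{equation}
\epsilon_g(\bh)=\|\bmm-\bh\|_*^2,\qquad
\langle\bu,\bu'\rangle_*=\frac1{pL}\,\EE\sum_{i=1}^L b_iu_iu_i',
\end{equation}
where the average runs over sequences and masks at fixed $\Sigma$. The Bayes loss is the minimum of $\epsilon_g$ over all predictors.

\paragraph*{Masked language modeling with deep factored attention.}
A network of width $d$ holds a vector $\bx_i\in\reals^d$ at each site. It starts from $\bx_i=(b_i,(1-b_i)m_i,0,\dots,0)$, and $h_i$ is read from one channel at the end. A layer of factored attention is the map
\begin{equation}\label{eq:layer}
\bx_i\longmapsto\sum_{\text{heads }a}\ \sum_{j=1}^L A^a_{ij}V^a\bx_j .
\end{equation}
As in the Gaussian analysis of Ref.~\cite{rende}, the $A^a$ are real matrices. Softmax weights and skip connections are special cases. We do not limit the number of heads, so (\ref{eq:layer}) can be any linear map on $\reals^{Ld}$, and its \emph{norm} is the operator norm of that map. The \emph{depth} is the number of attention layers. All other layers act on each site separately. They may differ between sites, which covers positional encodings.

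Fix a smooth, non-affine activation $\sigma$ whose derivatives of every positive order are bounded, such as $\tanh$, softplus or GELU. We consider two classes.
\begin{itemize}
\item A \emph{smooth network with budget $K$} has at most $K$ layers in all. Each is an attention layer, a site-wise affine map, or the application of $\sigma$ to some of the coordinates. All linear parts have norm at most $K$.
\item A \emph{Lipschitz network of size $B$} has width at most $B$ and attention layers of norm at most $B$. Before, between and after these layers, it applies an arbitrary $B$-Lipschitz map at each site. This class covers ReLU blocks.
\end{itemize}

\paragraph*{One head per layer approaches the Bayes loss.}
Define a sequence of numbers by
\begin{equation}\label{eq:rec}
\epsilon_0=\int s\,d\mu(s),\qquad \lambda_t=\frac{p\,\epsilon_{t-1}}{1-p},\qquad
\epsilon_t=\Phi(\lambda_t),\qquad
\Phi(\lambda)=\Big(\int\frac{d\mu(s)}{s+\lambda}\Big)^{-1}-\lambda ,
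\end{equation}
and a sequence of predictors by $\bh^{(0)}=0$ and
\begin{equation}\label{eq:net}
\bh^{(t)}=A_t\Big[\bh^{(t-1)}+\frac{\bar P(\bmm-\bh^{(t-1)})}{1-p}\Big],\qquad
A_t=(\Sigma-\epsilon_tI)(\Sigma+\lambda_tI)^{-1}.
\end{equation}
This iteration is not new. It is orthogonal, or vector, approximate message passing~\cite{opper,ma,rangan} written for our problem, and (\ref{eq:rec}) is its state evolution. Its first step is closely related to the linear denoising autoencoder of Ref.~\cite{steck}.

\begin{theorem}\label{thm:upper}
For each $k$, $\epsilon_g(\bh^{(k)})\to\epsilon_k$ in probability. The numbers $\epsilon_k$ decrease strictly to a limit $\epsilon_\infty$, which is also the limit of the Bayes loss. For all $k\ge1$ and $\delta>0$ there is a budget $K$ such that, with high probability,

(a) some smooth network of depth $k$ and width $5$, with one head and a skip connection per layer, has loss at most $\epsilon_k+\delta$;

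(b) some smooth network of depth $2$ and width $5L$ has loss at most $\epsilon_\infty+\delta$.
\end{theorem}

\paragraph*{No narrow network does better.}
Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $K$ and $\delta\in(0,1)$. There are $c>0$ and $\gamma>0$, with $\gamma$ depending only on $k$, such that with high probability
\begin{equation}\label{eq:main}
\epsilon_g(\bh)\ \ge\ \epsilon_k-\delta+(1-\delta)\,\|\bh-\bh^{(k)}\|_*^2
\end{equation}
holds simultaneously for all smooth networks of depth $k$, budget $K$ and width at most $cL$, and for all Lipschitz networks of depth $k$ and size at most $L^\gamma$.
\end{theorem}

For widths $5\le d=o(L)$, the best loss of a smooth network of depth $k$ therefore tends to $\epsilon_k$ when first $L\to\infty$ and then $K\to\infty$. No amount of training data lowers it. The last term of (\ref{eq:main}) shows that the optimum is unique as a function: every nearly optimal network makes nearly the predictions (\ref{eq:net}) at the masked sites.

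Since $\epsilon_{k+1}<\epsilon_k$, a network of width five with $k+1$ layers beats every smooth network of fixed budget and width $o(L)$ with $k$ layers. This happens although the data have only two-body interactions. For $k\ge2$, Theorem~\ref{thm:upper}(b) shows that the restriction to width $cL$ is optimal up to the constant.

We outline the argument here and give all proofs in the supplemental material. The covariance between the error of $\bh^{(k)}$ at the masked sites and the visible tokens is exactly a block of the product
\begin{equation}\label{eq:W}
W=A_kZA_{k-1}Z\cdots A_1ZA_0,\qquad Z=\frac{P-pI}{1-p},\qquad A_0=\Sigma-\epsilon_0I .
\end{equation}
To improve on $\bh^{(k)}$, a predictor must correlate with this path of $k+1$ dense matrices. Integration by parts pairs the path with a derivative of order $k+1$ of the network. This derivative is a sum of trees, and each branch of a tree crosses at most $k$ attention layers. One matrix of the path is thus left without a partner, and it contributes only through its $d\times d$ submatrices, which have small norm. Products like (\ref{eq:W}) also appear in the Forrelation problem~\cite{aa}, where they separate rounds of quantum queries~\cite{gstw}. Our estimate builds instead on a bound for graph sums~\cite{bs,ms}.

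\paragraph*{The value of depth in the mean-field Potts model.}
For the model (\ref{eq:goe}) everything is explicit. With $G(z)=(z-\sqrt{z^2-4})/2$, we find $\epsilon_0=G(\nu)$ and
\begin{equation}\label{eq:goerec}
\frac1{\epsilon_k}=\nu-G\Big(\nu+\frac{1-p}{p\,\epsilon_{k-1}}\Big),\qquad
\epsilon_\infty=\frac{\nu-\sqrt{\nu^2-4p}}{2p}.
\end{equation}
As $p\to0$, both $\epsilon_1$ and $\epsilon_\infty$ tend to $1/\nu$, and $A_1\to I-J/\nu$. This recovers the identification of attention with the couplings in Ref.~\cite{rende}. For $p>0$, the optimal network (\ref{eq:net}) uses a different resolvent of the couplings in each layer, and
\begin{equation}\label{eq:rate}
0<\epsilon_k-\epsilon_\infty\le\rho\,(\epsilon_{k-1}-\epsilon_\infty),\qquad
\rho=\frac{p(1-p)\epsilon_\infty^2}{1-p^2\epsilon_\infty^2}<\frac19 .
\end{equation}
The ratio of successive excess losses tends to $\rho$. There is thus no critical slowing down in depth as $\nu\downarrow2$, although the condition number of $\Sigma$ diverges. The constant $1/9$ is approached in that limit at $p=3/4$, where $\epsilon_0,\dots,\epsilon_3$ tend to about $1$, $0.6972$, $0.6700$ and $0.6670$, and $\epsilon_\infty$ tends to $2/3$.

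\paragraph*{Concluding perspectives.}
We have shown that masking alone creates a need for depth, and we have computed its exact cost for factored attention on Gaussian data. Our lower bound does not cover discrete Potts spins or attention weights that depend on the tokens. For activations that are only Lipschitz, it reaches width $L^\gamma$ rather than $cL$. It would also be interesting to find the optimal loss at depth $k$ when the weights are learned from $M=\alpha L$ sequences, and to know whether gradient descent reaches it.

\begin{thebibliography}{99}
\bibitem{vaswani} A. Vaswani \emph{et al.}, Attention is all you need, NeurIPS (2017).
\bibitem{rende} R. Rende, F. Gerace, A. Laio and S. Goldt, Mapping of attention mechanisms to a generalized Potts model, arXiv:2304.07235.
\bibitem{bhattacharya} N. Bhattacharya \emph{et al.}, Single layers of attention suffice to predict protein contacts, bioRxiv (2020).
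\bibitem{rende2} R. Rende, F. Gerace, A. Laio and S. Goldt, A distributional simplicity bias in the learning dynamics of transformers, arXiv:2410.19637.
\bibitem{devlin} J. Devlin, M.-W. Chang, K. Lee and K. Toutanova, BERT: Pre-training of deep bidirectional transformers for language understanding, NAACL (2019).
\bibitem{he} K. He \emph{et al.}, Masked autoencoders are scalable vision learners, CVPR (2022).
\bibitem{mei} S. Mei and Y. Wu, Deep networks as denoising algorithms, arXiv:2309.11420.
\bibitem{cmw} M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, COLT (2020).
\bibitem{mw} A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.
\bibitem{dlm} R. Dudeja, S. Liu and J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081.
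\bibitem{telgarsky} M. Telgarsky, Benefits of depth in neural networks, COLT (2016).
\bibitem{cpw} L. Chen, B. Peng and H. Wu, Theoretical limitations of multi-layer Transformer, arXiv:2412.02975.
\bibitem{opper} M. Opper and O. Winther, Expectation consistent approximate inference, J. Mach. Learn. Res. \textbf{6}, 2177 (2005).
\bibitem{ma} J. Ma and L. Ping, Orthogonal AMP, IEEE Access \textbf{5}, 2020 (2017).
\bibitem{rangan} S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, IEEE Trans. Inf. Theory \textbf{65}, 6664 (2019).
\bibitem{steck} H. Steck, Autoencoders that don't overfit towards the identity, NeurIPS (2020).
\bibitem{aa} S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, STOC (2015).
\bibitem{gstw} U. Girish, M. Sinha, A. Tal and K. Wu, The power of adaptivity in quantum query algorithms, STOC (2024).
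\bibitem{bs} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. (Springer, 2010), Appendix A.
\bibitem{ms} J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal. \textbf{262}, 2272 (2012).
\bibitem{voiculescu} D. Voiculescu, Limit laws for random matrices and free products, Invent. Math. \textbf{104}, 201 (1991).
\bibitem{cs} B. Collins and P. \'Sniady, Integration with respect to the Haar measure on unitary, orthogonal and symplectic group, Commun. Math. Phys. \textbf{264}, 773 (2006).
\end{thebibliography}

\clearpage
\appendix
\section*{Supplemental material}

\section{Conventions}

We write $\tau=L^{-1}\tr$ and $r=p/(1-p)$, so that $Z\bar P=-r\bar P$ and $\tau(Z^2)\to r$. We work on the event that the spectrum of $\Sigma$ lies in the given interval. Constants $C$ may depend on this interval, on $p$, on $k$ and on $\sigma$.

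We use asymptotic freeness~\cite{voiculescu,cs} in the following form. Consider two families of matrices. The first consists of fixed continuous functions of $\Sigma$. The second consists of fixed polynomials in $P$ and in the projectors $\Pi_1,\dots,\Pi_n$ onto a partition of the sites into $n$ groups of nearly equal size, with $n$ fixed. A matrix is \emph{centered} if its normalized trace tends to zero. A \emph{word} is a product, possibly empty, of centered matrices taken alternately from the two families. Its \emph{pattern} is the sequence of families. For any two words, in probability,
\begin{equation}\label{eq:free}
\tau\big[(X_1\cdots X_l)(Y_1\cdots Y_{l'})^\top\big]\longrightarrow
\begin{cases}\prod_a\lim\tau(X_aY_a^\top)&\text{if the patterns agree,}\\0&\text{otherwise.}\end{cases}
\end{equation}
All factors are bounded, so the same holds after averaging over the mask.

\section{Analysis of the single-head network}

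In this appendix we prove Theorem~\ref{thm:upper}.

\paragraph{The scalar recursion.}
For $\lambda>0$, the function $f(s)=(s-\Phi(\lambda))/(s+\lambda)$ satisfies $\int f\,d\mu=0$ and
\begin{equation}\label{eq:lagrange}
(1-f)\,s=\Phi(\lambda)+\lambda f .
\end{equation}
This is the Lagrange condition for the strictly convex problem
\begin{equation}\label{eq:var}
\Phi(\lambda)=\min_{\int f d\mu=0}\int\big[(1-f)^2s+\lambda f^2\big]\,d\mu ,
\end{equation}
whose value follows by multiplying (\ref{eq:lagrange}) by $1-f$ and integrating. The minimizer is nonzero because $\mu$ is not a point mass. Hence $\Phi$ is concave and strictly increasing, and $\min\operatorname{supp}\mu\le\Phi<\epsilon_0$. It follows that $\epsilon_t$ decreases strictly to a positive fixed point $\epsilon_\infty$.

For $t\ge1$ let $f_t$ be the minimizer at $\lambda_t$, and let $f_0(s)=s-\epsilon_0$. Then $A_t=f_t(\Sigma)$ is centered for all $t\ge0$. Since $\Phi'(\lambda_t)=\int f_t^2d\mu$,
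\begin{equation}\label{eq:rho}
r\int f_t^2\,d\mu\longrightarrow\rho:=r\,\Phi'(r\epsilon_\infty)<1\qquad(t\to\infty).
\end{equation}
The inequality holds because (\ref{eq:var}) reads $\epsilon_\infty=\int(1-f)^2s\,d\mu+\rho\epsilon_\infty$ at the fixed point.

\paragraph{An exact identity for the error.}
We have $I-Z=\bar P/(1-p)$, so the bracket in (\ref{eq:net}) equals $\bmm-Z(\bmm-\bh^{(t-1)})$. Hence $\bmm-\bh^{(t)}=E_t\bmm$, where
\begin{equation}\label{eq:E}
E_0=I,\qquad E_t=I-A_t+A_tZE_{t-1}.
\end{equation}
Put $N_t=(E_t\Sigma-\epsilon_tI)\bar P$. By (\ref{eq:lagrange}), $(I-A_t)\Sigma=\epsilon_tI+\lambda_tA_t$. Using $\lambda_t=r\epsilon_{t-1}$ and $Z\bar P=-r\bar P$, we get
\begin{equation}
N_t=\lambda_tA_t\bar P+A_tZ\,(N_{t-1}+\epsilon_{t-1}\bar P)=A_tZN_{t-1}.
\end{equation}
Since $N_0=A_0\bar P$, this gives $N_k=W\bar P$, and so $PE_k\Sigma\bar P=PW\bar P$.

Let $\be=\bmm-\bh^{(k)}$. Given the mask, the centered Gaussian vector $P(\be-WJ\bmm)$ is thus uncorrelated with $\bar P\bmm$, and therefore independent of it. For every square-integrable predictor $\bh$ we obtain
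\begin{equation}\label{eq:key}
\langle\be,\bh\rangle_*=\langle WJ\bmm,\bh\rangle_* .
\end{equation}

\paragraph{The test loss.}
Let $g_0=1$ and $g_t=1-f_t$ for $t\ge1$. Unrolling (\ref{eq:E}) gives
\begin{equation}\label{eq:unroll}
E_k=\sum_{t=0}^k(A_kZ)\cdots(A_{t+1}Z)\,g_t(\Sigma).
\end{equation}
In $PE_k\Sigma^{1/2}$, split the first factor $P$ and the last factor $g_t(\Sigma)\Sigma^{1/2}$ into a multiple of $I$ and a centered part. The resulting $4(k+1)$ words have distinct patterns. By (\ref{eq:free}),
\begin{equation}
\|\be\|_*^2\longrightarrow\ell_k:=\sum_{t=0}^k\int g_t^2\,s\,d\mu\ \prod_{u=t+1}^k r\!\int f_u^2\,d\mu .
\end{equation}
These numbers obey $\ell_0=\epsilon_0$ and $\ell_t=\int g_t^2s\,d\mu+r\ell_{t-1}\int f_t^2d\mu$. By (\ref{eq:var}) and induction, $\ell_k=\epsilon_k$.

Next, $PW$ is a combination of words with $k+1$ factors from the first family. By (\ref{eq:unroll}), $I-E_k$ is a combination of words with at most $k$ such factors. Equations (\ref{eq:key}) and (\ref{eq:free}) then give
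\begin{equation}\label{eq:self}
\langle\be,\bh^{(k)}\rangle_*=p^{-1}\EE\tau\big[PW(I-E_k)^\top\big]\longrightarrow0 .
\end{equation}

\paragraph{The Bayes limit.}
Let $\bh^{\rm B}$ be the conditional mean of $\bmm$ given the mask and the visible tokens, and let $\bu=\bh^{\rm B}-\bh^{(k)}$. Then $\|\bu\|_*^2=\langle\be,\bu\rangle_*$. By (\ref{eq:key}) and the Cauchy--Schwarz inequality,
\begin{equation}
0\le\epsilon_g(\bh^{(k)})-\epsilon_g(\bh^{\rm B})=\|\bu\|_*^2\le\|WJ\bmm\|_*^2\le p^{-1}\|J\|\,\EE\tau(WW^\top).
\end{equation}
The last trace converges to $\int f_0^2d\mu\prod_{t=1}^k r\int f_t^2d\mu$, which vanishes as $k\to\infty$ by (\ref{eq:rho}). The Bayes loss therefore converges to $\epsilon_\infty$.

\paragraph{Implementation with a smooth activation.}
Keep $b_i$, $(1-b_i)m_i$ and the current prediction $h_i$ in three channels. Multiplying the third channel by $A_t$ takes one head and a skip connection. The bracket in (\ref{eq:net}) has entries $[(1-b_i)m_i+(b_i-p)h_i]/(1-p)$, so the only nonlinear operation is the product $b_ih_i$.

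Choose $a_0,a_1$ with $\sigma'(a_0)\ne\sigma'(a_1)$, and note that $a_b=a_0+(a_1-a_0)b$ is affine in $b\in\{0,1\}$. Two more channels compute
\begin{equation}
\frac{\omega^{-1}[\sigma(a_b+\omega h)-\sigma(a_b)]-\sigma'(a_0)\,h}{\sigma'(a_1)-\sigma'(a_0)}=bh+O(\omega h^2).
\end{equation}
The left side is Lipschitz in $h$, uniformly in $\omega$. Given the mask, each exact iterate $h_i^{(t)}$ is a centered Gaussian of variance at most $C$, so it has a bounded fourth moment. By induction on $t$, the network reproduces $\bh^{(t)}$ with root mean square error $O(\omega)$ per site. A small fixed $\omega$ proves (a).

For (b), choose $k'$ with $\epsilon_{k'}\le\epsilon_\infty+\delta/2$, and take the network from (a) with depth $k'$ and accuracy $\delta/2$. A first attention layer moves all its $5L$ coordinates to site $1$. Site-wise layers run the whole network there, and a second attention layer returns the outputs to their sites. Both attention layers have norm one. \hfill$\square$

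\section{A bound for trees and paths}

This appendix is deterministic. The first lemma is a rooted form of the bound for graph sums in Refs.~\cite{bs,ms}, and its proof follows Ref.~\cite{ms}.

\begin{lemma}\label{lem:graph}
Consider a connected multigraph without bridges. Each vertex carries a finite index set and a weight function of modulus at most one. Each edge carries a matrix of norm at most one, indexed by its endpoints. For two vertices $x,y$, possibly equal, let $S(\alpha,\beta)$ be the product of all weights and matrix entries, summed over the index assignments that give $\alpha$ to $x$ and $\beta$ to $y$. Then every row and every column of $S$ has $\ell_1$ norm at most one.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat a row $\alpha$. Absorb the signs of $S(\alpha,\cdot)$ into the weight of $y$. It remains to bound the sum over all assignments that give $\alpha$ to $x$.

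This sum is unchanged if we split a vertex into two copies joined by an identity matrix, with the weight kept on one copy. Split $x$ into a source and a sink, and orient the new edge from source to sink. A connected graph without bridges can be built from $x$ by successively attaching ears, that is, paths with old endpoints and new interior vertices. Orient each ear from its earlier to its later endpoint, in a topological order of the graph built so far. If the endpoints coincide, first split that vertex into a copy with its incoming edges, followed by a copy with its outgoing edges.

The final graph is acyclic. Every vertex other than the source and the sink has some number $u\ge1$ of incoming edges and $v\ge1$ of outgoing edges. If its weight is $w$, it acts as the operator $\sum_\beta w(\beta)\,e_\beta^{\otimes v}(e_\beta^{\otimes u})^\top$, where the $e_\beta$ are basis vectors. This operator has norm at most one. The source and the sink have the fixed index $\alpha$, so they act as vectors of norm at most one. Applying vertices and edges in topological order writes the sum as a product of contractions between these two vectors.
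\end{proof}

A \emph{tree tensor of width $d$} is defined as follows. Take a rooted tree whose root is labeled $0$ and has one child, whose leaves are labeled $1,\dots,k+1$, and whose other vertices have at least two children. The labeled vertices carry sites $j_0,\dots,j_{k+1}\in[L]$. Each other vertex carries an index in $[L]\times[d]$, that is, a site and a channel, and a weight of modulus at most one. Each edge carries a matrix of norm at most one. Summing the product of all these factors over the unlabeled vertices gives a tensor $T_{j_0\dots j_{k+1}}$.

An edge is \emph{local} if its matrix vanishes between indices at different sites. The tensor is \emph{shallow} if the branch from the root to leaf $k+1$ has at most $k$ edges that are not local.

\begin{lemma}\label{lem:tree}
Let $\Gamma_1,\dots,\Gamma_{k+1}$ be $L\times L$ matrices of norm at most one, all of whose submatrices with at most $d$ rows and $d$ columns have norm at most $\eta$. For every shallow tree tensor $T$ of width $d$,
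\begin{equation}\label{eq:tree}
\Big|\sum_{j_0,\dots,j_{k+1}}T_{j_0\dots j_{k+1}}\prod_{a=1}^{k+1}\Gamma_a(j_{a-1},j_a)\Big|\le\eta L .
\end{equation}
\end{lemma}

\begin{proof}
Different edges of the tree have different sets of leaves below them. For $1\le a\le k+1$, call a tree edge the \emph{partner} of $a$ if its set of leaves is $\{a,\dots,k+1\}$. Partners of different $a$ are distinct, and they all lie on the branch to leaf $k+1$. Since $T$ is shallow, some $a$ has either no partner or a local partner. Fix this $a$.

The sum in (\ref{eq:tree}) belongs to the graph formed by the tree and the path $0,1,\dots,k+1$. Delete the path edge $(a-1,a)$. No remaining path edge is a bridge, because the tree connects all vertices. A tree edge is a bridge exactly when no remaining path edge leaves its set of leaves. That set is nonempty and does not contain $0$, so it must then be $\{a,\dots,k+1\}$. Thus the partner of $a$, if it exists, is the only bridge.

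If there is no partner, the sum equals $\sum_{j,j'}\Gamma_a(j,j')S(j,j')$ with $S$ as in Lemma~\ref{lem:graph}. The entries of $\Gamma_a$ are at most $\eta$ in modulus, which gives (\ref{eq:tree}).

Otherwise the partner carries a block-diagonal matrix $D$, with one block $D_i$ per site. Removing it leaves two connected graphs without bridges, one containing vertex $a-1$ and the other vertex $a$. The sum equals
\begin{equation}\label{eq:SDS}
\sum_{j,j'}\Gamma_a(j,j')\,(S_1DS_2)(j,j'),
\end{equation}
where, by Lemma~\ref{lem:graph}, all rows and columns of $S_1$ and $S_2$ have $\ell_1$ norm at most one. The substochastic form of Birkhoff's theorem, applied to the moduli of the entries, shows that such a matrix is a convex combination of signed partial permutation matrices. Since (\ref{eq:SDS}) is bilinear in $S_1$ and $S_2$, we may assume that both are of this kind.

Now (\ref{eq:SDS}) equals $\sum_i\tr(D_i^\top H_i)$, where $H_i$ is the $i$th diagonal block of $S_1^\top\Gamma_aS_2^\top$. Up to signs, order and padding by zeros, $H_i$ is a submatrix of $\Gamma_a$ with $n_i\le d$ rows and at most $d$ columns. Its nuclear norm is therefore at most $n_i\eta$. Each row of $\Gamma_a$ occurs in at most one block, so $\sum_in_i\le L$. Together with $\|D_i\|\le1$, this gives (\ref{eq:tree}).
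\end{proof}

\section{The lower bound}

We now prove Theorem~\ref{thm:lower}. We will show that for every $\delta'>0$, and for suitable $c$ and $\gamma$, with high probability all networks in the theorem satisfy
\begin{equation}\label{eq:goal}
|\langle WJ\bmm,\bh\rangle_*|\le\delta'\,(1+\|\bh\|_*).
\end{equation}
To see that this suffices, put $\Delta=\|\bh-\bh^{(k)}\|_*$. By (\ref{eq:key}),
\begin{equation}
\epsilon_g(\bh)=\|\be\|_*^2+\Delta^2+2\langle\be,\bh^{(k)}\rangle_*-2\langle WJ\bmm,\bh\rangle_* .
\end{equation}
The first term tends to $\epsilon_k$, and the third tends to zero by (\ref{eq:self}). Since $\|\bh\|_*\le C+\Delta$, the fourth is at most $\delta'(C+\Delta^2)$ in modulus. A small $\delta'$ gives (\ref{eq:main}).

Only the first two steps below use the randomness of $\Sigma$, and they do not involve the network.

\paragraph{Small submatrices.}
For $1\le a\le k+1$ let $\Gamma_a=A_{k+1-a}-\tau(A_{k+1-a})I$. Fix $d=d(L)$ with $1\le d\le L/2$. With high probability, every submatrix of every $\Gamma_a$ with at most $d$ rows and $d$ columns has norm at most
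\begin{equation}\label{eq:eta}
\eta_d=C\sqrt{(d/L)\log(eL/d)} .
\end{equation}
Indeed, condition on the spectrum of $\Sigma$. For a fixed unit vector $\bu$, rotational invariance makes $\bu^\top\Gamma_a\bu$ a $C$-Lipschitz function of a uniform point on the sphere, with mean zero. By L\'evy's inequality, its modulus exceeds $t$ with probability at most $2e^{-Lt^2/C}$. Each submatrix in question lies in a principal submatrix of size $2d$. The norm of the latter is at most twice the largest modulus of its quadratic form on a $1/4$-net with at most $9^{2d}$ points. A union bound over $\binom L{2d}9^{2d}$ vectors gives (\ref{eq:eta}).

\paragraph{Separating the mask variables.}
The matrix $W$ differs by $o(1)$ in norm from $\Gamma_1Z\Gamma_2\cdots Z\Gamma_{k+1}$. Split the sites into $n$ groups of nearly equal size. This product is then the sum, over $\mathbf g=(g_0,\dots,g_k)\in[n]^{k+1}$, of
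\begin{equation}
W_{\mathbf g}=\Pi_{g_0}\Gamma_1(Z\Pi_{g_1})\Gamma_2\cdots(Z\Pi_{g_k})\Gamma_{k+1}.
\end{equation}
The matrices $Z\Pi_g$ are centered. Split $\Pi_{g_0}$ into $I/n$ and a centered part, and apply (\ref{eq:free}). The $W_{\mathbf g}$ are asymptotically orthogonal for the inner product $\EE\tau(XY^\top)$, and their squared norms are asymptotically at most $Cn^{-k-1}$. At most a fraction $\binom{k+1}2/n$ of the tuples $\mathbf g$ have a repeated entry. Let $W^\circ$ be the sum over the tuples with distinct entries. With high probability,
\begin{equation}\label{eq:circ}
\|(W-W^\circ)J\bmm\|_*^2\le C/n,\qquad\|W^\circ J\bmm\|_*\le C .
\end{equation}
Fix $n$ with $C/n\le\delta'^2$. To prove (\ref{eq:goal}), it remains to show that $|\langle W^\circ J\bmm,\bh\rangle_*|\le\delta'$.

\paragraph{Smoothing.}
Write $b_i=\mathbf 1\{z_i\le z_*\}$, where the $z_i$ are independent standard Gaussians and $z_*$ is their $p$-quantile. Let $s\in(0,1)$. Choose a smooth $\chi:\reals\to[0,1]$ that equals this indicator outside an interval of length $s^2$ and has $|\chi^{(l)}|\le C_ls^{-2l}$. Let $\theta(m)=s^{-1}\tanh(sm)$. Replace the input at site $i$ by
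\begin{equation}\label{eq:input}
\big(\chi(z_i),\ (1-\chi(z_i))\,\theta(m_i)\big).
\end{equation}
The mean square change of the input is at most $Cs^2$ per site.

For a smooth network, let $\tilde\bh(\mathbf z,\bmm)$ be the output on this input. The Lipschitz constant of the network is bounded in terms of $K$ and $\sigma$, so $\|\bh-\tilde\bh\|_*\le C_Ks$. We fix $s$ small, independently of $L$.

For a Lipschitz network we may take $B=L^\gamma$, and we choose $s=B^{-2k-3}$. In defining $\tilde\bh$, we also convolve each site-wise map with $\mathcal N(0,s^2I_d)$. This preserves its Lipschitz constant and changes its values by at most $Bs\sqrt d$. The network has $2k+1$ layers, each $B$-Lipschitz, so $\|\bh-\tilde\bh\|_*\le CB^{2k+2}s\to0$. The partial derivatives of order $l\ge1$ of the convolved maps are at most $C_lBs^{1-l}$.

In both cases, (\ref{eq:circ}) shows that replacing $\bh$ by $\tilde\bh$ changes $\langle W^\circ J\bmm,\bh\rangle_*$ by at most $\delta'/2$.

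\paragraph{Integration by parts.}
The diagonal entries of $Z$ are $\zeta(z_i)$, where $\zeta$ is a bounded function with Gaussian mean zero. Let $\varphi$ be the standard Gaussian density, and put
\begin{equation}
\kappa(z)=\frac1{\varphi(z)}\int_z^\infty\zeta\varphi=-\frac1{\varphi(z)}\int_{-\infty}^z\zeta\varphi .
\end{equation}
The first expression is bounded for $z\ge0$ and the second for $z\le0$. For smooth $F$ with bounded derivatives,
\begin{equation}
\EE[\zeta(z)F(z)]=\EE[\kappa(z)F'(z)],\qquad
\EE[(J\bmm)_jF(\bmm)]=\EE[\partial_{m_j}F(\bmm)].
\end{equation}
Let $\mathbf g$ have distinct entries. The sites $j_0,\dots,j_k$ in the expansion of $W_{\mathbf g}$ then lie in different groups, so we can apply these identities one variable at a time:
\begin{equation}\label{eq:ibp}
\langle W_{\mathbf g}J\bmm,\tilde\bh\rangle_*=\frac1{pL}\,\EE\sum_{j_0,\dots,j_{k+1}}
\frac{\partial^{k+1}\tilde h_{j_0}}{\partial z_{j_1}\cdots\partial z_{j_k}\,\partial m_{j_{k+1}}}\ \prod_{a=1}^{k+1}\tilde\Gamma_a(j_{a-1},j_a).
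\end{equation}
Here $\tilde\Gamma_1=P\Pi_{g_0}\Gamma_1$, and $\tilde\Gamma_{a+1}=\operatorname{diag}(\kappa(z_i))\Pi_{g_a}\Gamma_{a+1}$ for $1\le a\le k$. Bounded diagonal factors preserve the bound (\ref{eq:eta}) up to a constant.

\paragraph{Derivatives of smooth networks.}
The product in (\ref{eq:input}) can be written as $xy=[(x+y)^2-(x-y)^2]/4$, where the squares have bounded arguments. So $\tilde\bh$ is a composition of boundedly many affine maps and coordinate-wise functions, and the latter have bounded derivatives wherever they are evaluated.

Label the derivatives in (\ref{eq:ibp}) by $1,\dots,k+1$, and let $\partial_U$ denote those in a nonempty set $U$ of labels. The operator $\partial_U$ commutes with linear maps and annihilates biases. For a coordinate-wise function $\psi$, Fa\`a di Bruno's formula reads
\begin{equation}\label{eq:faa}
\partial_U\,\psi(x_\alpha)=\sum_{\pi\text{ partition of }U}\psi^{(|\pi|)}(x_\alpha)\prod_{U'\in\pi}\partial_{U'}x_\alpha .
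\end{equation}
Apply these rules from the output back to the input, at a fixed point $(\mathbf z,\bmm)$. The number of resulting terms depends only on $k$ and $K$, and each term is a tree. A partition with at least two blocks creates a vertex, with index $\alpha\in[L]\times[d]$ and a bounded weight. The linear maps and first derivatives between two consecutive vertices multiply to an edge matrix of bounded norm. This edge is local unless its stretch of the network contains an attention layer. The stretches along a branch are disjoint, so each branch has at most $k$ edges that are not local.

The derivative in (\ref{eq:ibp}) is thus a linear combination of shallow tree tensors of width $d$. The sum of the moduli of the coefficients is bounded independently of $L$, of $d$ and of the weights. We may pad the width to $d=\lfloor cL\rfloor$. Lemma~\ref{lem:tree} and (\ref{eq:eta}) give
\begin{equation}
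|\langle W^\circ J\bmm,\tilde\bh\rangle_*|\le n^{k+1}\,C_{K,s}\sqrt{c\log(e/c)},
\end{equation}
which is at most $\delta'/2$ for small $c$.

\paragraph{Derivatives of Lipschitz networks.}
We use the multivariate form of (\ref{eq:faa}) for the site-wise maps, including (\ref{eq:input}). A vertex now carries a site and a mixed partial derivative of the map at that site, with one channel for each incident edge. A tree has at most $2k+1$ edges. Fix the channels at both ends of every edge, which can be done in at most $d^{4k+2}$ ways. Each choice gives a multiple of a shallow tree tensor of width one.

By the choice of $s$, all vertex weights and edge norms are bounded by a constant times a power of $B$ that depends only on $k$. Lemma~\ref{lem:tree}, and (\ref{eq:eta}) with $d=1$, therefore give
\begin{equation}
|\langle W^\circ J\bmm,\tilde\bh\rangle_*|\le n^{k+1}\,CB^{q}\sqrt{\log(eL)/L}
\end{equation}
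for some $q\ge1$ that depends only on $k$. With $\gamma=1/(4q)$, this tends to zero. This proves (\ref{eq:goal}) for both classes, and hence Theorem~\ref{thm:lower}. \hfill$\square$

\section{The mean-field Potts model}

For the model (\ref{eq:goe}), $\mu$ is the law of $1/(\nu+x)$, where $x$ follows the semicircle law on $[-2,2]$. For $z>2$ we have $\EE(z+x)^{-1}=G(z)\in(0,1)$ and $G+1/G=z$. In particular $\epsilon_0=G(\nu)$. With $y=1/\lambda$ and $g=G(\nu+y)$,
\begin{equation}
\int\frac{d\mu(s)}{s+\lambda}=y\,(1-yg),\qquad
\Phi(\lambda)=\frac{g}{1-yg}=\frac1{\nu-g}.
\end{equation}
This is the recursion in (\ref{eq:goerec}).

At the fixed point, $y=(\nu-g)/r$. The relation $g+1/g=\nu+y$ then becomes $g(\nu-g)=p$, so $g=p\epsilon_\infty$. Since $g<1$, it is the smaller root of this equation, which gives the formula for $\epsilon_\infty$.

In the variable $\nu-1/\epsilon$, the recursion is the map $g\mapsto G(\nu+(\nu-g)/r)$. The slope at a fixed point does not depend on the choice of variable, and $G'=-G^2/(1-G^2)$. Hence
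\begin{equation}
\rho=\frac{(1-p)\,g^2}{p\,(1-g^2)},
\end{equation}
which is the value in (\ref{eq:rate}). The concavity of $\Phi$ gives $\epsilon_k-\epsilon_\infty\le\rho(\epsilon_{k-1}-\epsilon_\infty)$, and its differentiability shows that the ratio tends to $\rho$.

Finally, $\rho$ increases with $g$ at fixed $p$, and $\nu>2$ implies $g<u:=1-\sqrt{1-p}$. Substituting $p=u(2-u)$ and $1-p=(1-u)^2$ yields
\begin{equation}
\rho<\frac{u(1-u)}{2+u(1-u)}\le\frac19 .
\end{equation}
The first inequality becomes an equality in the limit $\nu\downarrow2$. The second is an equality exactly at $u=1/2$, that is, at $p=3/4$.

\end{document}
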